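# Generic Optimal Controls for Deep Learning Use Two Units per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the structure of optimal controls in the continuous-depth formulation of residual networks. Layers may have any width, including infinite width. The regularizer is weight decay plus an arbitrarily small random analytic term, which varies with depth and is independent of the data. For activations such as tanh, we prove that with probability one, for every finite data set and every smooth loss, every local minimizer uses at most **two** distinct units at almost every depth. The bound depends neither on the number of samples nor on the dimension. The two units are the only maximizers of the Hamiltonian, and they are analytic in depth on an open set of full measure. Consequently, wider solutions of Pontryagin's maximum principle (PMP) are strict saddles, and nearly optimal networks of any width collapse onto two units per layer as their depth grows. The bound is sharp. On an open set of data, the PMP for the scalar tanh network with plain weight decay has no solution with one unit per layer, so the usual training problem has no minimizer.

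## 1. Introduction

A deep residual network is a discretized differential equation, and training it is an optimal control problem (E, 2017; Haber and Ruthotto, 2017). Li, Chen, Tai and E (2018) proposed to train such networks by solving the PMP. Their motivation was that the PMP says more than a vanishing gradient does: optimal weights maximize a Hamiltonian globally at each depth. The approach presupposes that an optimal control exists, and discretizing that control requires some regularity in depth. Neither property is clear, because the Hamiltonian is not concave in the weights. Even for the layer $\tanh(Wx+b)$ with weight decay, existence was left open by Esteve-Yagüe et al. (2020, Remark 1).

The difficulty comes from ties. When several weights maximize the Hamiltonian, it may be optimal to use all of them side by side in one wide layer. Convexity arguments bound the necessary width in terms of the sample size $K$. The bound is of order $K$ for shallow networks (Bach, 2017) and $dK+1$ for continuous-depth networks in dimension $d$. For deep non-residual networks it is $K(K+1)$, and width of order $K^2$ can be necessary (Jacot et al., 2022).

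We show that for continuous-depth residual networks the generic answer is two. The reason is that units can be ordered. If three units are tied, then cycling through them in one of the two cyclic orders is better than using them simultaneously, unless a certain Lie bracket is orthogonal to the co-state. We prove that for a generic regularizer this orthogonality cannot persist, whatever the data. The same argument gives the regularity of the optimal weights. Two units have only one cyclic order, and we show that a tie between two units can indeed be unavoidable.

Section 2 sets up the problem and its maximum principle. Section 3 states and proves the main theorem, and Section 4 applies it to finite networks. Section 5 gives examples showing sharpness. Earlier work is discussed in Section 6, and open questions in Section 7.

## 2. Wide Layers as Relaxed Controls

A *unit* is a vector field $f(\cdot,\theta)$ on $\mathbb R^d$ with parameter $\theta\in\mathbb R^q$. The main examples are

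$$f(x,\theta)=a\,\sigma(w\cdot x+b)\qquad\text{and}\qquad f(x,\theta)=\sigma(Wx+b). \tag{1}$$

The first is a single neuron. The second is the layer used by Li et al. (2018).

Let $x=(x^1,\dots,x^K)\in\mathbb R^{dK}$ collect $K$ distinct inputs, and put $f_\theta(x)=(f(x^1,\theta),\dots,f(x^K,\theta))$. The labels are absorbed into a loss $\Phi:\mathbb R^{dK}\to\mathbb R$, which is $C^2$ and bounded below.

A layer of arbitrary width is described by the distribution of its units (Lu et al., 2020). A *control* is therefore a measurable family $\mu=(\mu_t)_{0\le t\le T}$ of probability measures on $\mathbb R^q$ with finite regularization cost. The training problem is

$$\min_\mu\ J(\mu)=\Phi(X_T)+\int_0^T\!\!\int L(t,\theta)\,d\mu_t\,dt,\qquad \dot X_t=\int f_\theta(X_t)\,d\mu_t,\quad X_0=x. \tag{2}$$

A control is *ordinary* if $\mu_t$ is a point mass for almost every $t$. Restricting (2) to ordinary controls gives the problem of Li et al. (2018).

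The regularizer is

$$L(t,\theta)=L_0(\theta)+\varepsilon R(t,\theta),\qquad R(t,\theta)=e^{-\|\theta\|^2}\sum_{\gamma\in\mathbb N^{1+q}}\xi_\gamma\frac{(t,\theta)^\gamma}{\gamma!}, \tag{3}$$

where $\varepsilon\ge0$ and the $\xi_\gamma$ are independent and uniform on $[-1,1]$. The function $R$ is real analytic. It and each of its derivatives are bounded on $[0,T]\times\mathbb R^q$, uniformly in $\xi$. We assume the following.

**(A1)** $f$ and $L_0$ are real analytic, and $L_0(\theta)\ge c\|\theta\|^2$ for some $c>0$.

**(A2)** $\|\nabla_xf(x,\theta)\|\le C(1+L_0(\theta))$ and $\|f(x,\theta)\|\le\omega(\theta)(1+\|x\|)$, where $\omega$ is continuous and $\omega/L_0\to0$ as $\|\theta\|\to\infty$.

For the units (1), these hold with $L_0=\frac\lambda2\|\theta\|^2$ when $\sigma$ is tanh, the sigmoid or the sine. They hold for softplus, GELU and SiLU if a quartic term is added to $L_0$.

### 2.1 Pontryagin's Maximum Principle

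For $z=(x,p)\in\mathbb R^{2dK}$, define the Hamiltonian and its vector field by

$$H(t,z,\theta)=p\cdot f_\theta(x)-L(t,\theta),\qquad V_\theta(z)=\big(f_\theta(x),\,-\nabla f_\theta(x)^\top p\big).$$

Note that $V_\theta$ does not involve $L$. The state and co-state $Z=(X,P)$ of a control solve

$$\dot Z_t=\int V_\theta(Z_t)\,d\mu_t,\qquad X_0=x,\qquad P_T=-\nabla\Phi(X_T). \tag{4}$$

The control is an *extremal* if

$$\operatorname{supp}\mu_t\subset A(t):=\operatorname*{arg\,max}_{\theta}H(t,Z_t,\theta)\quad\text{for almost every }t. \tag{5}$$

By (A2), maximizers of $H$ stay bounded when $z$ does. Hence an extremal is supported in a fixed ball, and $Z$ is Lipschitz.

A *reweighting* of $\mu$ is a family $\mu^s_t=(1+s\varphi(t,\cdot))\mu_t$, where $\varphi$ is bounded and measurable and $\int\varphi\,d\mu_t=0$. At an extremal, the derivative of $J(\mu^s)$ at $s=0$ is $-\iint H\varphi\,d\mu_t\,dt=0$. We call the extremal *stable* if the second derivative is nonnegative for every reweighting. Otherwise it is a *strict saddle*.

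A *local minimizer* is a control that is optimal among those whose total variation distance from $\mu_t$ is uniformly small in $t$. The next result is classical in substance (Warga, 1972).

**Proposition 1.** *Under (A1)–(A2), $J$ attains its minimum $J^*$, which is also its infimum over ordinary controls. Every local minimizer is a stable extremal.*

**Proof.** See Appendix A. ∎

## 3. Structure of Stable Extremals

### 3.1 The Main Theorem

Write $[g_1,g_2]=\nabla g_2\,g_1-\nabla g_1\,g_2$ for the Lie bracket, and set

$$\Omega_z(\theta,\theta')=p\cdot[f_\theta,f_{\theta'}](x)=V_\theta(z)\cdot\nabla_zH(t,z,\theta').$$

This is the rate at which using the unit $\theta$ changes the Hamiltonian of the unit $\theta'$. Its cyclic sum is

$$\Gamma_z(\theta_1,\theta_2,\theta_3)=\Omega_z(\theta_1,\theta_2)+\Omega_z(\theta_2,\theta_3)+\Omega_z(\theta_3,\theta_1)=p\cdot[f_{\theta_2}-f_{\theta_1},f_{\theta_3}-f_{\theta_1}](x).$$

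Let $\mathcal Z$ be the set of $z=(x,p)$ with $x^1,\dots,x^K$ distinct and $p\ne0$. Our last assumption says that the units do not commute.

**(A3)** For every $K\ge1$ and $z\in\mathcal Z$, the function $\Gamma_z$ is not identically zero.

**Lemma 2.** *Both families (1) satisfy (A3) if $\sigma$ is real analytic and not a polynomial.*

**Proof.** Both families contain two constant fields $f(\cdot,\theta_1)$ and $f(\cdot,\theta_2)$ whose difference $c$ is nonzero. Choose a coordinate $l$ for which the numbers $\pi_i=p^i_l$ are not all zero. Choose $\theta_3$ so that the $l$-th component of $f$ is $\sigma(w\cdot x+b)$ and the others are constant. Then

$$\Gamma_z=(w\cdot c)\sum_i\pi_i\,\sigma'(w\cdot x^i+b).$$

If this vanishes for all $w,b$, so does the sum. Take $w=se$ with the numbers $e\cdot x^i$ distinct, and differentiate $k$ times at $s=0$. Since $\sigma^{(k+1)}\not\equiv0$, we get $\sum_i\pi_i(e\cdot x^i)^k=0$ for every $k\ge0$. The Vandermonde matrix is invertible, so $\pi=0$, a contradiction. ∎

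**Theorem 3 (Two units per layer).** *Assume (A1)–(A3) and fix any $\varepsilon>0$. With probability one, the following holds simultaneously for all $K$ and $T$, all distinct inputs, all losses $\Phi$ and all stable extremals $\mu$.*

*There is an open set $O\subset(0,T)$ of full measure such that, after changing $\mu$ on a null set of times, on each component of $O$ either*

$$\mu_t=\delta_{\theta_1(t)}\qquad\text{or}\qquad\mu_t=\alpha(t)\delta_{\theta_1(t)}+(1-\alpha(t))\delta_{\theta_2(t)},\quad 0<\alpha(t)<1.$$

*The functions $\theta_j$ and $\alpha$ are real analytic. The points $\theta_j(t)$ are exactly the global maximizers of $H(t,Z_t,\cdot)$, and the Hessian is nonsingular at each of them.*

*Moreover, for each fixed $(T,x,\Phi)$, the global minimizer of $J$ is almost surely unique.*

By Proposition 1, the theorem describes every local minimizer. It also shows that an extremal using three or more units on a set of times of positive measure is a strict saddle. Hamiltonian maximization cannot detect such a saddle, since all of its units are already global maximizers.

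The proof has three ingredients. Stability imposes an extra equation on any three tied units (Lemma 4). For a generic regularizer, no analytic arc satisfies an extra equation (Proposition 5). A measurable solution on a set of positive measure would produce such an arc (Lemma 6).

### 3.2 A Second-Order Condition

The following is the condition of Goh (1966), in a form suited to measure-valued controls. It also holds for $\varepsilon=0$.

**Lemma 4.** *Let $\mu$ be a stable extremal. For almost every $t$,*

$$\Gamma_{Z_t}(\theta_1,\theta_2,\theta_3)=0\qquad\text{for all }\theta_1,\theta_2,\theta_3\in\operatorname{supp}\mu_t.$$

**Proof.** For a reweighting $\varphi$, put $F_t=\int f_\theta\,d\mu_t$ and $U_t=\int\varphi f_\theta\,d\mu_t$. The first variation of the state solves $\dot Y=\nabla F_tY+U_t$ with $Y_0=0$, all fields being evaluated at $X_t$. Differentiating the state equation twice in $s$ and pairing with $P$ gives

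$$J''=\nabla^2\Phi[Y_T,Y_T]-\int_0^TP_t\cdot\big(\nabla^2F_t[Y_t,Y_t]+2\nabla U_t\,Y_t\big)\,dt. \tag{6}$$

For a polynomial $\phi$ with rational coefficients, let $\phi_t=\phi-\int\phi\,d\mu_t$ and $g^\phi_t=\int\phi_tf_\theta\,d\mu_t$. Almost every $t_0\in(0,T)$ is a Lebesgue point of all the bounded functions $g_t^\phi(X_t)$ and $\nabla g_t^\phi(X_t)$. Fix such a time and two such polynomials $\phi^1,\phi^2$, and write $g_j=g_{t_0}^{\phi^j}$.

Let $a(u)=\cos u-1$, $b(u)=\sin u$ and $u=(t-t_0)/\tau$. Take

$$\varphi(t,\cdot)=a'(u)\,\phi^1_t+b'(u)\,\phi^2_t\quad\text{for }0\le u\le2\pi,$$

and $\varphi=0$ at other times. As $\tau\to0$, we have $Y_t=\tau(a(u)g_1+b(u)g_2)+o(\tau)$ on this window and $Y_t=o(\tau)$ elsewhere, uniformly. Only the last term of (6) contributes at order $\tau^2$. Since $\int aa'=\int bb'=0$ and $\int ab'=-\int a'b=\pi$,

$$J''=-2\pi\tau^2\,P_{t_0}\cdot[g_1,g_2](X_{t_0})+o(\tau^2).$$

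Exchanging $\phi^1$ and $\phi^2$ reverses the sign, so stability forces $P_{t_0}\cdot[g_1,g_2](X_{t_0})=0$. By uniform approximation on a ball, this holds for all continuous $\phi^1,\phi^2$.

Finally, take $\phi^1=\beta_2-\beta_1$ and $\phi^2=\beta_3-\beta_1$, where $\beta_j\ge0$ is supported near $\theta_j$ and $\int\beta_j\,d\mu_{t_0}=1$. Shrinking the supports gives the claim. ∎

### 3.3 Overdetermined Arcs

Fix $r\ge1$ and $K\ge0$. When $K=0$, the variable $z$ is absent and $H=-L$. Consider lists

$$v=(\theta_j,B_j,\alpha_j)_{j=1}^r,\qquad\theta_j\in\mathbb R^q,\quad B_j\in\mathbb R^{q\times q}\text{ symmetric},\quad\alpha_j\in\mathbb R,\quad\textstyle\sum_j\alpha_j=1.$$

They form an affine space, which we identify with $\mathbb R^M$, where $M=r(q+q(q+1)/2)+r-1$. An *$r$-arc* is a real analytic curve $(z(t),v(t))$ on an open interval, with the $\theta_j(t)$ distinct, that satisfies

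$$\dot z=\sum_j\alpha_jV_{\theta_j}(z), \tag{7}$$

$$\nabla_\theta H(t,z,\theta_j)=0,\qquad\nabla^2_\theta H(t,z,\theta_j)=B_j,\qquad H(t,z,\theta_j)=H(t,z,\theta_1). \tag{8}$$

We abbreviate (8) as $E(t,z,v)=0$. It consists of exactly $M$ scalar equations for the $M$ components of $v$. The next proposition shows that one more equation is too many.

**Proposition 5.** *Let $\varepsilon>0$, and let $G(z,v,w)$ be a real analytic function on $\mathbb R^{2dK}\times\mathbb R^M\times\mathbb R^M$ that does not depend on $\xi$. Almost surely, there is no $r$-arc along which $G(z,v,\dot v)=0$ and $G(z,\cdot,\cdot)\not\equiv0$ at all times.*

**Proof.** Consider such an arc. By analyticity, some partial derivative of $G$ in $(v,w)$ does not vanish identically along it. Choose one of least order, and let $G'$ be obtained by removing one differentiation. Then $G'$ vanishes along the arc but $\nabla_{(v,w)}G'$ does not. After shrinking the interval, one of the following holds throughout:

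(a) $\nabla_wG'\ne0$;

(b) $\nabla_wG'=0$ and $\nabla_vG'\ne0$.

There are countably many choices of $G'$, so we fix one.

Put $k=2dK+2$ and consider the space of jets $(t,z,v^{(0)},\dots,v^{(k)})$, of dimension $1+2dK+M(k+1)$. Let $D$ denote total differentiation in time, using (7). The functions $D^lG'$ for $l<k$ and $D^lE$ for $l\le k$ are analytic on this space. The former are independent of $\xi$, and the latter are affine in $\xi$.

Let $\mathcal N$ be the set of jets with distinct $\theta_j$ at which $G',DG',\dots,D^{k-1}G'$ vanish and have independent differentials. It is a submanifold of codimension $k$, independent of $\xi$.

The jets of our arc belong to $\mathcal N$. Indeed, $D^lG'$ involves no derivative of $v$ beyond $v^{(l+1)}$, and

$$\nabla_{v^{(l+1)}}D^lG'=\nabla_wG',\qquad\nabla_{v^{(l)}}D^lG'=\nabla_vG'+l\,D\nabla_wG'.$$

In case (a) the first vector is nonzero. In case (b) the first vanishes and the second equals $\nabla_vG'\neq0$. In both cases the differentials form a triangular system.

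Now let $\xi'=(\xi_\gamma)_{|\gamma|\le r(k+3)}$ range over a Euclidean space, with the other coefficients fixed. We claim that at every jet in $\mathcal N$, the affine map

$$\xi'\longmapsto(D^lE)_{l\le k}\in\mathbb R^{M(k+1)}$$

is onto. Its linear part depends only on the Taylor polynomials of order $k+2$ of the perturbation of $L$ at the $r$ distinct points $(t,\theta_j)$. By Hermite interpolation, polynomials of degree at most $r(k+3)$ realize any such Taylor data. This remains true after multiplication by the nonvanishing function $\varepsilon e^{-\|\theta\|^2}$.

Choose curves $\theta_j(s)$ with the given jets at $s=t$. A perturbation that near $(t,\theta_j)$ equals

$$c_j(s)+e_j(s)\cdot(\theta-\theta_j(s))+\tfrac12(\theta-\theta_j(s))^\top Q_j(s)(\theta-\theta_j(s))$$

has value $c_j$, gradient $e_j$ and Hessian $Q_j$ along the $j$-th curve. These functions of $s$ are arbitrary, which proves the claim.

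The pairs (jet in $\mathcal N$, $\xi'$) satisfying $D^lE=0$ for all $l\le k$ therefore form a manifold of dimension

$$\dim\xi'+\big[1+2dK+M(k+1)-k\big]-M(k+1)=\dim\xi'-1.$$

Its projection to the space of $\xi'$ has Lebesgue measure zero. The set of full sequences $\xi$ admitting such a jet is Borel, being the projection of a closed subset of the $\sigma$-compact space $\mathcal N\times[-1,1]^{\mathbb N^{1+q}}$. By Fubini's theorem it has probability zero. ∎

The proof makes no reference to initial or terminal conditions. This is why one event of probability one serves for all data sets and losses.

Extremals are only measurable, so we need to pass from them to analytic arcs. We use the following facts about the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller, 1996):

- Subsets of a compact box given by finitely many analytic equations and inequalities are definable.
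- Definability is preserved by first-order formulas, and a definable family of nonempty sets has a definable selection.
- Every definable set is a finite union of definable embedded analytic submanifolds. These can be chosen so that a given definable map is analytic on each.

**Lemma 6.** *Let $S\subset\mathbb R\times\mathbb R^{2dK}\times\mathbb R^M$ be given by finitely many equations and inequalities between globally analytic functions. Let $Z$ be a Lipschitz curve. Suppose that for each $t$ in a set $\mathcal T$ of positive outer measure, there is a list $v$ with $(t,Z_t,v)\in S$ and $\dot Z_t=\sum_j\alpha_jV_{\theta_j}(Z_t)$. Then $S$ contains an analytic curve $(t,z(t),v(t))$ satisfying (7).*

**Proof.** By countable subadditivity we may intersect $S$ with a large box, so that it is definable. Write $y=(t,z)$, $y_t=(t,Z_t)$ and $F(y,v)=(1,\sum_j\alpha_jV_{\theta_j}(z))$.

Among definable sets $Y$ for which $\mathcal T_Y=\{t\in\mathcal T:y_t\in Y\}$ has positive outer measure, choose one of least dimension. We may take it to be an embedded analytic submanifold. All but countably many points of $\mathcal T_Y$ are accumulation points of $\mathcal T_Y$. At those times $\dot y_t$ is a limit of secants of $Y$, so it is tangent to $Y$. By minimality, the definable set

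$$Y'=\{y\in Y:\ \text{some }v\text{ satisfies }(y,v)\in S\text{ and }F(y,v)\in T_yY\}$$

has the same dimension as $Y$. A definable selection $v(y)$ on $Y'$ is thus analytic on a nonempty open subset of $Y$. There $F(y,v(y))$ is an analytic tangent vector field, and any of its integral curves gives the required curve. ∎

### 3.4 Proof of Theorem 3

We work on the event of probability one on which Proposition 5 holds for all $K$ and $r$ and for the functions

$$G_1=\det B_1,\qquad G_2=\alpha_r,\qquad G_3=\Gamma_z(\theta_1,\theta_2,\theta_3)\quad(r\ge3),$$

together with a function $G_4$ defined in Step 3. Let $\mu$ be a stable extremal.

*Step 1: at almost every time, $A(t)=\operatorname{supp}\mu_t$ consists of one or two nondegenerate maximizers.*

The co-state equation is linear, so $P$ either never vanishes or vanishes identically. Suppose first that it never vanishes. Distinct inputs have disjoint trajectories, so $Z_t\in\mathcal Z$ for all $t$.

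For almost every $t$, equation (4) places $\dot Z_t$ in the convex hull of the compact set $\{V_\theta(Z_t):\theta\in\operatorname{supp}\mu_t\}$. Hence (7) holds at time $t$ for a finite list of distinct points of the support. We may add finitely many other points of $A(t)$ with weight zero, and we may reorder the list. With $B_j$ equal to the Hessians, every such list satisfies (8).

For $i=1,2,3$, the times at which some such list satisfies $G_i=0$ form a null set. Otherwise one value of $r$ would occur on a set of positive outer measure. Lemma 6 would then give an $r$-arc with $z\in\mathcal Z$ and $G_i=0$, contrary to Proposition 5. For $G_3$ this uses (A3).

The case of $G_1$ shows that every point of $A(t)$ is nondegenerate. The case of $G_2$ shows that $A(t)$ has no point outside the support. The case of $G_3$, together with Lemma 4, shows that the support has at most two points.

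If $P\equiv0$, then $H=-L$, and we use the case $K=0$. Equation (7) is then void, so the weights are arbitrary. The functions $G_1$ and $G_2$ show that $A(t)$ is a single nondegenerate point for almost every $t$.

*Step 2: local equations.*

Let $t_0\in(0,T)$ be a time at which Step 1 applies. The implicit function theorem continues the maximizers to analytic branches $\theta_j(t,z)$ near $(t_0,Z_{t_0})$. By compactness, every global maximizer at nearby $(t,z)$ lies on one of these branches.

If there is one branch, then $Z$ solves the analytic equation $\dot Z=V_{\theta_1(t,Z)}(Z)$ near $t_0$, and the conclusion of the theorem holds near $t_0$.

If there are two, then $\mu_t=\alpha\delta_{\theta_1}+(1-\alpha)\delta_{\theta_2}$ near $t_0$, with $\alpha$ measurable. Define

$$\psi=H(t,z,\theta_1(t,z))-H(t,z,\theta_2(t,z)),\qquad D_j=\partial_t+V_{\theta_j(t,z)}\cdot\nabla_z.$$

By (5), $\alpha=1$ where $\psi>0$ and $\alpha=0$ where $\psi<0$. Since $\nabla_\theta H=0$ on the branches and $\Omega$ is antisymmetric,

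$$D_1\psi=D_2\psi=\chi:=\partial_tL(t,\theta_2)-\partial_tL(t,\theta_1)+\Omega_z(\theta_2,\theta_1). \tag{9}$$

Put $\chi_j=D_j\chi$. Along the extremal, $\psi$ is $C^1$ and

$$\dot\psi=\chi,\qquad\dot\chi=\alpha\chi_1+(1-\alpha)\chi_2\quad\text{almost everywhere}. \tag{10}$$

*Step 3: $\kappa:=\chi_1-\chi_2$ is nonzero at almost every time with two maximizers.*

Let $\hat\chi(t,z,\theta_1,\theta_2)$ be the right side of (9) with independent arguments. Define

$$c_j=\nabla_\theta\big[\Omega_z(\theta_1,\theta)-\Omega_z(\theta_2,\theta)\big]_{\theta=\theta_j},\qquad\kappa_0=(V_{\theta_1}-V_{\theta_2})\cdot\nabla_z\Omega_z(\theta_2,\theta_1).$$

These depend only on $(z,\theta_1,\theta_2)$. Differentiating $\nabla_\theta H=0$ gives $(D_1-D_2)\theta_j=-B_j^{-1}c_j$, so

$$\kappa=\kappa_0-\sum_{j=1}^2(\nabla_{\theta_j}\hat\chi)^\top B_j^{-1}c_j.$$

After multiplication by $\det B_1\det B_2$, this is analytic in $(t,z,v)$. If the claim failed, Lemma 6 would give a 2-arc with $z\in\mathcal Z$, $\det B_1\det B_2\ne0$ and $\kappa=0$.

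Differentiating $\nabla_\theta H(t,z,\theta_j)=0$ along this arc gives

$$\nabla_{\theta_1}\hat\chi=-B_1\dot\theta_1-\alpha_1c_1,\qquad\nabla_{\theta_2}\hat\chi=B_2\dot\theta_2-\alpha_2c_2.$$

The arc therefore satisfies $G_4(z,v,\dot v)=0$, where

$$G_4=\det B_1\det B_2\Big(\kappa_0+c_1\cdot\dot\theta_1-c_2\cdot\dot\theta_2+\sum_{j=1}^2\alpha_j\,c_j^\top B_j^{-1}c_j\Big).$$

This function extends analytically to singular $B_j$ and is independent of $\xi$.

To contradict Proposition 5, it suffices to check that $c_1$ is not identically zero in $(\theta_1,\theta_2)$ when $z\in\mathcal Z$. If it were, $\nabla_\theta\Omega_z(\theta',\theta)$ would not depend on $\theta'$. Then $\Omega_z(\theta_2,\theta)-\Omega_z(\theta_1,\theta)$ would not depend on $\theta$. Comparing $\theta=\theta_3$ with $\theta=\theta_2$ would give $\Gamma_z\equiv0$, contrary to (A3).

*Step 4: almost every tie lies in an interval of ties.*

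Countably many of the neighborhoods of Step 2 cover almost all times with two maximizers. We work in one of them. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So almost every such time $t_0$ is a density point of $\{\psi=0\}$ at which

$$\psi=\chi=0,\qquad\alpha\chi_1+(1-\alpha)\chi_2=0,\qquad0<\alpha<1,\qquad\chi_1\ne\chi_2.$$

It follows that $\chi_1\chi_2<0$ near $t_0$.

Suppose $\chi_1>0>\chi_2$. By (10), $\psi$ is convex where it is positive and concave where it is negative, so it vanishes between any two of its zeros. Zeros accumulate at $t_0$ from both sides. Hence $\psi\equiv0$ near $t_0$.

Suppose instead $\chi_1<0<\chi_2$. Consider the nonnegative Lipschitz function

$$Q=\tfrac12\chi^2-\chi_1\max(\psi,0)+\chi_2\max(-\psi,0).$$

By (10), $\dot Q=-\dot\chi_1\psi$ where $\psi>0$, and $\dot Q=-\dot\chi_2\psi$ where $\psi<0$. Almost everywhere on $\{\psi=0\}$ we have $Q=\dot Q=0$. Thus $|\dot Q|\le CQ$. Since $Q(t_0)=0$, Gronwall's inequality again gives $\psi\equiv0$ near $t_0$.

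In both cases (10) now yields

$$\alpha=\frac{\chi_2}{\chi_2-\chi_1}\in(0,1) \tag{11}$$

almost everywhere near $t_0$. The right side is analytic in $(t,z)$, so $Z$ solves an analytic differential equation there.

Let $O$ be the union of the neighborhoods found here and in the one-branch case of Step 2. It is open and has full measure. The number of maximizers is locally constant on $O$, so they can be labeled consistently on each component. This proves the structural statement.

*Step 5: uniqueness.*

Fix $(T,x,\Phi)$. The value $J^*$ is a minimum of affine functions of $\xi$. It is continuous in $\xi$ and concave in each coordinate. By Fubini's theorem, almost surely all its partial derivatives exist. Every minimizer then satisfies

$$\frac{\partial J^*}{\partial\xi_\gamma}=\frac{\varepsilon}{\gamma!}\int_0^T\!\!\int e^{-\|\theta\|^2}(t,\theta)^\gamma\,d\mu_t\,dt\qquad\text{for all }\gamma.$$

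Minimizers have bounded support, so these moments determine $\mu$. ∎

## 4. Discrete-Time Formulation

A residual network of depth $N$ and width $m$, with step $\delta=T/N$, has states and objective

$$x_{n+1}=x_n+\frac\delta m\sum_{j=1}^mf_{\vartheta_{n,j}}(x_n),\qquad J_{N,m}(\vartheta)=\Phi(x_N)+\frac\delta m\sum_{n=0}^{N-1}\sum_{j=1}^mL(n\delta,\vartheta_{n,j}),$$

with $x_0=x$. We associate with it the control $\mu_t=\frac1m\sum_j\delta_{\vartheta_{\lfloor t/\delta\rfloor,j}}$. The objective contains no term that couples the weights of neighboring layers or penalizes the number of distinct units.

**Theorem 7.** *Assume (A1)–(A3), and let $\xi$ lie in the event of Theorem 3. Let $\vartheta^N$ be networks of depth $N$ and arbitrary widths $m_N$, with $J_{N,m_N}(\vartheta^N)-\inf J_{N,m_N}\to0$. Then $J_{N,m_N}(\vartheta^N)\to J^*$. Every subsequence has a further subsequence along which the states converge uniformly to those of a minimizer $\mu$ of $J$, and*

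$$\int_0^T\frac1{m_N}\sum_{j=1}^{m_N}\operatorname{dist}\big(\vartheta^N_{\lfloor t/\delta\rfloor,j},\,A(t)\big)^2\,dt\longrightarrow0. \tag{12}$$

*Here $A(t)$ consists, for $t\in O$, of the one or two units of $\mu_t$. If the minimizer is unique, the whole sequence converges.*

**Proof.** Approximate a minimizer of $J$ by networks of width one, using Lemma 9 in Appendix A, and repeat each unit $m_N$ times. This gives $\limsup_N\inf J_{N,m_N}\le J^*$. By Lemma 9(a), the objective values converge to $J^*$, and along subsequences the associated controls $\mu^N$ converge to a minimizer $\mu$.

The terminal losses and the terms involving $R$ converge. Hence $\iint L_0\,d\mu^N_t\,dt\to\iint L_0\,d\mu_t\,dt$, which makes $L_0$ uniformly integrable along the subsequence. The function $\operatorname{dist}(\theta,A(t))^2$ is at most $C(1+L_0(\theta))$. By Theorem 3, it is continuous on $O\times\mathbb R^q$, a set of full measure for $d\mu_t\,dt$. It also vanishes almost everywhere for this measure. This gives (12). ∎

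In particular, for all but $o(N)$ layers, the $m_N\times q$ matrix of parameters is within $o(\sqrt{m_N})$ in Frobenius norm of a matrix with at most two distinct rows.

## 5. Examples

We first show that two cannot be replaced by one. The example is the scalar case of the tanh model of Li et al. (2018).

**Theorem 8.** *Let $d=1$, $K=4$,*

$$f(x,\theta)=\tanh(wx+b),\qquad L_0=\tfrac\lambda2(w^2+b^2),\qquad\Phi(x)=\tfrac12\|x-y\|^2.$$

*There are $T,\lambda,\varepsilon_0>0$ and a nonempty open set of data $(x,y)\in\mathbb R^4\times\mathbb R^4$ with the following property. For every $\varepsilon\in[0,\varepsilon_0]$ and every $\xi$, no ordinary control satisfies the maximum principle (4)–(5).*

**Proof.** See Appendix B. ∎

By Proposition 1, the infimum over ordinary controls is not attained for these data. Taking $\varepsilon=0$ answers the existence question of Esteve-Yagüe et al. (2020) in the negative. It also shows that the basic method of successive approximations, whose fixed points solve the PMP, may have no fixed point. For small $\varepsilon>0$, the optimal control almost surely has exactly two units on some interval of depths.

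Next, the random perturbation alone does not bound the number of units, so (A3) cannot be dropped. Take $K=1$, a state $(\zeta,c)\in\mathbb R^k\times\mathbb R$, and

$$f=\big(\theta,\sqrt{1+\|\zeta\|^2}\big),\qquad L_0=1+\prod_{j=0}^k\|\theta-e_j\|^2,$$

where the $e_j$ are the vertices of a regular simplex centered at the origin. Then (A1)–(A2) hold and $\Gamma\equiv0$.

For small $\varepsilon$, the implicit function theorem gives a curve $p(t)$, of size $O(\varepsilon)$ in $C^2$, for which $p(t)\cdot\theta-L(t,\theta)$ has $k+1$ global maximizers near the $e_j$. Define $\zeta(t)$ by $\dot p=\zeta/\sqrt{1+\|\zeta\|^2}$. Then $\dot\zeta=O(\varepsilon)$ is a convex combination of these maximizers with all weights positive.

This control is an extremal for the input $(\zeta(0),0)$ and the loss $c+\frac12\|\zeta-\zeta(T)-p(T)\|^2$. The loss can be made bounded below by changing it on the unreachable region $c<0$. Since $J$ is convex in $\mu$ here, the extremal is a global minimizer, and it has $k+1$ units at every depth.

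Finally, some perturbation is needed in the generality of Theorem 3. If $\varepsilon=0$, $\Phi=0$ and $L_0=2+(\|\theta\|^2-1)^2$, then every control supported on the unit sphere is optimal.

## 6. Discussion and Related Work

Theorem 3 describes what an algorithm based on the PMP has to find. At almost every depth of an optimal network, the Hamiltonian has one or two nondegenerate maximizers. When there are two, maximization leaves their proportions undetermined, and (11) supplies them. The algorithms of Li et al. (2018) and Li and Hao (2018) keep one maximizer per layer. By Theorems 7 and 8, such networks may be able to approach the optimum only by oscillating from layer to layer.

Networks with one neuron per layer have long been known to be expressive (Lin and Jegelka, 2018). Rapid switching also lets ordinary controls approximate relaxed ones (Gamkrelidze, 1962; Warga, 1972). These results say that narrow networks can come close to the optimum. Theorem 3 says that wide ones cannot be optimal, even locally. The width bounds of Bach (2017) and Jacot et al. (2022) come from Carathéodory's theorem and assert that some minimizer is sparse. Ours comes from a second-order condition and applies to every minimizer. It is also distinct from the sparsity in time studied by Esteve-Yagüe and Geshkovski (2021).

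Earlier existence and regularity results for continuous-depth training rely on a different or stronger regularizer. Thorpe and van Gennip (2023) penalize the derivative of the weights in depth. Bonnet et al. (2023) take the regularization coefficient large. Daudin and Delarue (2025) add an entropy term, which gives optimal layers full support, and prove uniqueness and stability for generic data. Here the weight decay may be arbitrarily weak and the perturbation arbitrarily small.

The closest methods come from geometric control. The proof of Lemma 4 follows the standard derivation of Goh's condition (Agrachev and Sachkov, 2004, Chapter 20). The idea that this condition is generically impossible to sustain appears in Agrachev and Gauthier (2001) and Chitour, Jean and Trélat (2006, 2008). For single-input systems, Bonnard and Kupka (1997) proved the analogue of Step 3, and Boarotto and Sigalotti (2019) proved generic smoothness of time-optimal controls outside a countable set.

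Those works treat a fixed finite number of vector fields and perturb the fields. In a neural network, this would alter the architecture and the sharing of weights across samples. We keep the dynamics fixed, perturb only the running cost, and allow a continuum of fields with no prior bound on the number that are tied. Lemma 6 is in the spirit of the stratification arguments of Sussmann (1986). Step 5 is the usual convexity argument for generic uniqueness, as in Mañé (1996).

## 7. Conclusion and Outlook

For a generic analytic regularizer, optimal continuous-depth residual networks use at most two units per layer, and these units are analytic in depth on an open set of full measure. One unit is not always enough, even for a scalar tanh network with four samples.

Several questions remain. Our perturbation varies with depth, and we do not know whether generic data can replace it when the regularizer is exactly weight decay. Theorem 7 gives no rate, and the depth at which collapse appears may depend strongly on $K$ and $\varepsilon$. The proofs use analyticity and do not cover ReLU. Finally, the results describe minimizers rather than training dynamics. The descent direction in Lemma 4 only reorders units across nearby layers, and it would be interesting to add such a step to maximum principle algorithms.

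## Appendix A. Proof of Proposition 1

Convergence of controls means weak convergence of the measures $d\mu_t\,dt$, tested against bounded continuous functions. The states of a finite network are interpolated linearly.

**Lemma 9.** *Assume (A1)–(A2).*

*(a) Let $\mu^l$ be controls, or the controls associated with networks whose depths tend to infinity. If their objective values are bounded, then a subsequence converges to a control $\mu$, and the states converge uniformly to those of $\mu$. Along it, $J(\mu)$ is at most the lower limit of the objective values. It equals their limit if the supports are uniformly bounded.*

*(b) A control supported in a closed ball is the limit, as $N\to\infty$, of controls associated with networks of depth $N$ and width one with weights in that ball.*

**Proof.** (a) The integrals $\iint L_0\,d\mu_t^l\,dt$ are bounded, so the measures are tight. Any limit has Lebesgue time marginal and finite cost, so it is a control.

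For each $\eta>0$ we have $\omega\le C_\eta+\eta L_0$. Thus $\int_I\int\omega\,d\mu^l_t\,dt\le C_\eta|I|+C\eta$ for every interval $I$. By Gronwall's inequality, or its discrete form, the states are bounded and equicontinuous. A subsequence therefore converges uniformly.

The contribution of large $\theta$ to the integrated state equation is uniformly small, because $\omega/L_0\to0$. On compact sets $f$ is uniformly continuous. So the limit solves (2), whose solution is unique by (A2). The claims about $J$ follow because $L_0$ is continuous and nonnegative, and $R$ is bounded and uniformly continuous.

(b) Draw the weight of layer $n$ from the average of $\mu_t$ over $[n\delta,(n+1)\delta]$, independently for different $n$. For each continuous test function, the error has mean $o(1)$ and variance $O(1/N)$. Hence these controls converge to $\mu$ in probability, and a convergent deterministic sequence exists. ∎

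Part (a) gives the existence of a minimizer. Now let $\mu$ be a local minimizer and $\nu$ any control. By (A2), the averaged vector fields are $C^1$ in $x$, with Lipschitz constants integrable in time. The linearized state equation and (4) give

$$0\le\frac d{ds}J(\mu+s(\nu-\mu))\Big|_{s=0^+}=-\int_0^T\!\!\int H(t,Z_t,\theta)\,d(\nu_t-\mu_t)\,dt.$$

Take $\nu_t=\delta_\theta$ on an arbitrary measurable set of times and $\nu_t=\mu_t$ elsewhere, with $\theta$ in a countable dense set. This shows that $\int H\,d\mu_t\ge\sup_\theta H$ almost everywhere, which is (5). Reweightings are uniformly small in total variation as $s\to0$, so $\mu$ is stable.

In particular, minimizers have bounded support. Parts (b) and (a) then show that ordinary controls approach $J^*$. ∎

## Appendix B. Proof of Theorem 8

We take $\varepsilon=0$ until the last step and use the notation of Step 2 in Section 3.4. Equations (9) and (10) need only two nondegenerate branches, so they apply here.

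*Step 1: a point with two maximizers.* For small $h>0$, write

$$x=(-1,-1,1,1)+h\eta,\qquad\lambda=h^2/2.$$

Let $\bar z=(\bar x,\bar p)$ be the point with $\eta=p=(-1,1,-1,1)$. The reflection $S(x_1,\dots,x_4)=(-x_4,\dots,-x_1)$, applied to both $x$ and $p$, fixes $\bar z$. Together with $b\mapsto-b$, it preserves $H$.

Put $u=hw$, $s=b-w$ and $s'=b+w$. Then $s'-s=2u/h$ and $hb=u+hs=-u+hs'$. At $\bar z$,

$$H=\phi(u,s)+\phi(u,s')-\frac{u^2+h^2b^2}4,\qquad\phi(u,s)=\tanh(s+u)-\tanh(s-u)=\frac{\sinh2u}{\cosh^2s+\sinh^2u}.$$

The function $\phi(u,s)-u^2/2$ has a unique maximizer $(u^*,0)$, where $2\operatorname{sech}^2u^*=u^*$. The maximum is positive and nondegenerate.

As $h\to0$, the maximum of $H$ at $\bar z$ therefore stays above a positive constant. At a maximizer, $u$ stays in a compact subset of $(0,\infty)$, so $s'-s\to\infty$. Along subsequences, one of $s,s'$ diverges and the other stays bounded.

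In the coordinates $(u,s)$ and $(u,s')$ respectively, we have for general $(\eta,p)$

$$H=\sum_{i=1,2}p_i\tanh(u\eta_i+s)+p_3+p_4-\frac{u^2}2+O(h), \tag{13}$$

$$H=\sum_{i=3,4}p_i\tanh(u\eta_i+s')-p_1-p_2-\frac{u^2}2+O(h). \tag{14}$$

These expansions hold with all derivatives on compact subsets of $\{u>0\}$. For small $h$, there are thus just two candidates for a global maximizer at $\bar z$: a point $\theta_1$ near $(u,s)=(u^*,0)$, and a point $\theta_2$ near $(u,s')=(u^*,0)$. Both are nondegenerate. They are exchanged by $b\mapsto-b$, so both are global maximizers.

In the rescaled coordinates, their branches converge in $C^1$ as functions of $(\eta,p)$ to those of the limit problems in (13) and (14). The functions $\psi$ and $\chi$ are odd under $S$, so they vanish at $\bar z$.

*Step 2: $\chi_1>0>\chi_2$ at $\bar z$.* With $\zeta_{ji}=w_jx_i+b_j$, formula (9) reads

$$\chi=\sum_ip_i\big(w_1\operatorname{sech}^2\zeta_{1i}\,\tanh\zeta_{2i}-w_2\operatorname{sech}^2\zeta_{2i}\,\tanh\zeta_{1i}\big).$$

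Up to exponentially small errors, unit 1 equals $+1$ on samples 3 and 4, and unit 2 equals $-1$ on samples 1 and 2. Stationarity in $b$ gives $\sum_ip_i\operatorname{sech}^2\zeta_{ji}=\lambda b_j$. Hence, in $C^1$ as a function of $(\eta,p)$,

$$\chi=-\lambda(w_1b_1+w_2b_2)+O(e^{-c/h})=\tfrac12(u_2^2-u_1^2)+O(h).$$

In the coordinates $(\eta,p)$, the field $hV_{\theta_1}$ converges to the Hamiltonian field of the maximized limit in (13). Consider this limit flow starting from $\bar z$. It translates $\eta_3,\eta_4$ together and fixes $p_3,p_4$. The translation is absorbed by $s'$, so $u_2$ stays constant.

The first pair of samples stays symmetric, with $\eta_2=-\eta_1=\ell$, $p_2=-p_1$, $s=0$ and $\dot\ell=\tanh(u_1\ell)>0$. Put $\rho=u_1\ell$. Stationarity in $u$ gives $2p_2\ell\operatorname{sech}^2\rho=u_1$. The conserved maximum value is therefore

$$2p_2\tanh\rho-\frac{u_1^2}2=\frac{u_1^2}2\Big(\frac{\sinh2\rho}\rho-1\Big).$$

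The expression in parentheses is positive and has positive derivative in $\rho$. So $\dot u_1=-C\dot\rho$ with $C>0$. Since $\dot\rho=\ell\dot u_1+u_1\dot\ell$, it follows that $\dot u_1<0$.

Thus $h\chi_1(\bar z)\to-u^*\dot u_1>0$. By symmetry, $\chi_2(\bar z)=-\chi_1(\bar z)$. Fix a small $h$ and a neighborhood of $\bar z$ on which the two branches contain all global maximizers and

$$\chi_1\ge c_0,\qquad\chi_2\le-c_0\qquad\text{for some }c_0>0. \tag{15}$$

*Step 3: there is no ordinary extremal.* Take the input $\bar x$ and the loss $\frac\Lambda2\|x-y\|^2$, with $y=\bar x+\bar p/\Lambda$. Dividing the objective by $\Lambda$ will put it in the form stated in the theorem.

Let $\Delta=(\Delta_x,\Delta_p)=\frac12(V_{\theta_1}-V_{\theta_2})(\bar z)$. The two units have opposite signs on sample 3, so $\Delta_x\ne0$. Fix $\Lambda$ so large that

$$c_*:=2\big(\Delta_p\cdot\Delta_x+\Lambda\|\Delta_x\|^2\big)>0.$$

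Since $|f|\le1$, every control has $X_t=\bar x+O(T)$ and $P_T=\bar p+O(T)$. Maximizers are locally bounded, so every extremal satisfies $Z_t=\bar z+O(T)$. For small $T$ it stays in the neighborhood of (15).

Suppose an extremal is ordinary, so that $\alpha\in\{0,1\}$. If $\psi$ had two zeros, the convexity argument in Step 4 of Section 3.4 would make it vanish between them. This is impossible, because $|\ddot\psi|\ge c_0$ almost everywhere. So the control switches between the branches at most once.

Let $e=\int_0^T(2\alpha-1)\,dt$, and write $Z^a=(Z-SZ)/2$ for the antisymmetric part. We have $X_0^a=0$, and $V_{\theta_2}=SV_{\theta_1}$ at $\bar z$. Therefore

$$X^a_T=e\Delta_x+O(T^2),\qquad P^a_T=-\Lambda X^a_T.$$

The functions $\psi$ and $\chi$ are odd under $S$, and $\nabla_z\psi(\bar z)=(-2\Delta_p,2\Delta_x)$. Hence

$$\psi(T)=-c_*e+O(T^2),\qquad\chi(T)=O(|e|+T^2). \tag{16}$$

By symmetry, we may assume that $\alpha=0$ on $(0,t_1)$ and $\alpha=1$ on $(t_1,T)$, with $0\le t_1<T$. Then $\psi\ge0$ on $[t_1,T]$ and $e=T-2t_1$.

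If $t_1=0$, then (16) gives $\psi(T)<0$ for small $T$, a contradiction.

If $t_1>0$, then $\psi(t_1)=0$. Since $\chi=O(T)$, we get $\psi(T)=O(T^2)$. By (16), $e=O(T^2)$ and $\chi(T)=O(T^2)$. Thus

$$\dot\psi(t_1)=\chi(t_1)\le\chi(T)-c_0(T-t_1)=-\tfrac12c_0T+O(T^2)<0.$$

This contradicts $\psi\ge0$ on $[t_1,T]$. Fix $T$ small enough for both contradictions.

*Step 4: openness.* Suppose ordinary extremals existed for a sequence of data tending to $(\bar x,y)$, with $\varepsilon\to0$ and arbitrary $\xi$. The derivatives of $R$ are bounded uniformly in $\xi$. So the localization near $\bar z$, the two branches and the signs in (15) persist, and eventually each of these extremals switches at most once.

Along a subsequence, the order of the branches is fixed, and the switching times, branches and trajectories converge. The limit is an ordinary extremal of the problem in Step 3, which is impossible. ∎
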